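# Near-Matching Bounds on the Convergence Exponent of Attention-Based Model Training for Distributed Wireless Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—SANSee and FedAMP train one model per receiver by coupling $K$ local losses through a negative exponential attention regularizer. For strongly convex and smooth losses, SANSee states a global training error of $O(1/T)$ after $T$ rounds. We determine which worst-case rates any protocol can achieve. Let $\beta$ be the normalized total collaboration strength and $\kappa$ the condition number of the losses. Assume that $K\ge3$ and $\kappa\ge\kappa_0\max\{1,\beta/K\}$, where $\kappa_0$ is an absolute constant. For $\beta<e^{3/2}/2$, training converges linearly. For $\beta>e^{3/2}/2$, the optimal communication cost is polynomial in $1/\varepsilon$ as the error $\varepsilon$ tends to zero, and its exponent is
$$\min\{K,\ \beta^2,\ \beta\kappa\}$$
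up to a factor $O(\log^4\beta)$. The lower bound allows randomization and unlimited local computation. It rules out a uniform $O(1/T)$ guarantee once this minimum exceeds an absolute constant. The upper bound allows unlimited computation at the coordinator. It shows that the exponent is bounded in terms of $\beta$ alone, whatever the model size and the number of receivers.

**Index Terms**—Distributed wireless sensing, personalized federated learning, attention regularizer, communication complexity.

## 1 Introduction

Receivers in a wireless sensing network see different signal distributions and need different models. SANSee [1] trains models at the receivers that have labeled data and combines them for the other receivers. Its training stage uses the objective of FedAMP [2], in which similar models attract each other and dissimilar models barely interact. Theorem 1 of [1] bounds the gap to the *global* minimum of this objective by $O(1/T)$. That bound then enters the transfer guarantee of [1].

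The regularizer is nonconvex, so a gradient method can stall. This alone does not make the problem hard. The regularizer is fixed and known to the coordinator, and every privately held function is strongly convex. A better protocol might therefore recover the $1/T$ rate, or beat it. At the other extreme, the exponent of the cost might grow with the total number of parameters, as it does in general nonconvex optimization.

We show that the exponent is governed by
$$N=\min\{K,\beta^2,\beta\kappa\},$$
with $\beta$ and $\kappa$ defined in Section 3. Our contributions, for $K\ge3$, are the following.

- **A lower bound for all protocols.** If $\beta>\beta_c=e^{3/2}/2$ and $\kappa\ge\kappa_0\max\{1,\beta/K\}$, reaching a sufficiently small error $\varepsilon$ takes $\varepsilon^{-\Omega(N)}$ bits in the worst case. The same bound holds for exact gradient queries.
- **A nearly matching upper bound.** For $\beta\ge2$ and every $\kappa$, a protocol with an unrestricted coordinator needs $\varepsilon^{-O(N\log^4\beta)}$ rounds, up to a factor independent of $\varepsilon$ and of the model size.
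- **A sharp threshold.** Under the condition on $\kappa$, linear convergence is achievable for every $\beta<\beta_c$ and for no $\beta>\beta_c$.

Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 outlines the approach, and Section 5 gives the protocol. Section 6 states the results, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

**Attention-based Federated Learning:** FedAMP [2] is proved to reach a global minimum when the losses and the regularizer are convex, and a stationary point in the smooth nonconvex case. Other nonconvex pairwise penalties are used for clustered federated learning [3]. The global rate stated in [1] is discussed in Section 6.1.

**Lower Bounds for Distributed Training:** Hanzely et al. [4] and Sadiev et al. [5] prove optimal communication bounds for personalized learning with quadratic penalties. Those objectives are strongly convex, and the bounds are logarithmic in $1/\varepsilon$. Hiding small wells in a flat landscape is a classical source of query lower bounds [6]. Alistarh and Korhonen [7] combine it with set disjointness [8] for sums of *nonconvex* private functions. We use the same reduction. Our private functions must be strongly convex, so the main task is to make one fixed regularizer produce a flat region of high dimension.

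**Global Optimization:** Our protocol is a variant of Kelley's cutting-plane method [9]. Bounding the cost of optimistic search by the dimension of near-optimal sets is an established approach [10]. The new part is the bound on that dimension. It is inspired by marginal stability arguments, in which the stability of a ground state limits the number of soft excitations [11]. We also use half-quadratic majorization [12] and the trace identity behind Foster's theorem [13].

## 3 System Model and Problem Formulation

### 3.1 System Model

There are $K\ge3$ receivers with labeled data. Receiver $k$ holds a $\mu$-strongly convex, $L$-smooth loss on $\mathbb R^d$. The objective of [1] is
$$\mathcal J(\Omega)=\sum_kF_k(\omega_k)+\lambda_0\sum_{k<j}\big(1-e^{-|\omega_k-\omega_j|^2/\sigma_R}\big).$$
We measure models in units of $\sqrt{\sigma_R/2}$ and losses in units of $\mu\sigma_R/2$. With $g(z)=e^{-|z|^2/2}$, the objective becomes
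$$J(X)=\sum_kF_k(x_k)+R(X),\qquad R(X)=\lambda\sum_{k<j}\big(1-g(x_k-x_j)\big).$$
Each $F_k$ is now $1$-strongly convex and $\kappa$-smooth, and
$$\kappa=\frac L\mu,\qquad \lambda=\frac{2\lambda_0}{\mu\sigma_R},\qquad \beta=\lambda K .$$
We assume a known bound $|\nabla F_k(0)|\le b$. The letters $c,C$ denote positive absolute constants. The constant $C_*$ may depend on $K,\lambda,\kappa,b$, but not on $d$ or $\varepsilon$. All three may change from line to line.

### 3.2 Curvature of the Regularizer

The eigenvalues of $\nabla^2g(z)=g(z)(zz^\top-I)$ lie in $[-1,1/\beta_c]$, and $\sum_{k<j}|u_k-u_j|^2\le K|u|^2$. Hence
$$-(\beta/\beta_c)I\preceq\nabla^2R\preceq\beta I.\tag{1}$$
Third derivatives of $g$ along unit vectors are at most $2$ in absolute value. So $\nabla^2R$ is $C\beta$-Lipschitz, and the remainder $R_X(u)=R(X+u)-R(X)-\langle\nabla R(X),u\rangle$ satisfies
$$\big|R_X(u)-\tfrac12\langle u,\nabla^2R(X)u\rangle\big|\le\beta|u|^3.\tag{2}$$

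Let $\phi$ be the Hilbert space feature map with $\langle\phi(x),\phi(y)\rangle=g(x-y)$. Differentiating gives, for $z=x-y$,
$$\langle D\phi(x)u,D\phi(y)v\rangle=g(z)\big(u\cdot v-(z\cdot u)(z\cdot v)\big).\tag{3}$$
In particular, $D\phi(x)$ is an isometry. For a configuration $X$, put $z_{kj}=x_k-x_j$ and $w_{kj}=g(z_{kj})$, and define
$$W_k=\lambda\sum_jw_{kj},\qquad M_k=\lambda\sum_jw_{kj}z_{kj}z_{kj}^\top,\qquad \Gamma_k=\sqrt\lambda\,D\phi(x_k),\qquad \Gamma u=\sum_k\Gamma_ku_k .$$
The sums include $j=k$. Then $\|\Gamma\|^2\le\beta$ and
$$\nabla^2R(X)=\operatorname{Diag}(W_kI-M_k)-\Gamma^*\Gamma.\tag{4}$$

### 3.3 Problem Formulation

Receivers exchange bits with a coordinator. All parties have unlimited computation and shared randomness. At the end, receiver $k$ outputs $x_k$. A point is *$\varepsilon$-optimal* for a function if its value is within $\varepsilon$ of the minimum.

**Definition 1.** A protocol is *$\varepsilon$-accurate* if, on every instance, its output is $\varepsilon$-optimal for $J$ with probability at least $2/3$. The *training exponent* $\alpha(K,\beta,\kappa)$ is the infimum of all $a\ge0$ such that, for every $d$ and $b$, there are $\varepsilon$-accurate protocols using $O(\varepsilon^{-a})$ bits as $\varepsilon\to0$.

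## 4 Overview

**Creating Flat Directions:** A hub of receivers exerts negative curvature on distant satellite receivers, which can cancel the curvature of their losses. The obstacle is that many such satellites can lower $J$ by moving toward the hub together. We split each satellite site into two halves, whose soft directions are mirror images. The flat mode then moves one half inward and the other outward. A cluster of strength $\theta\lesssim\kappa$ supports about $\theta^2$ such modes, and there is room for about $\beta/\theta$ clusters.

**Hiding the Minimum:** Two receivers at the origin respond to every flat mode. Each adds shallow wells to its loss, and the loss stays strongly convex. Minimizing $J$ requires finding a well that they share.

**Limiting Flat Directions:** Once a mean field is fixed, a local approximation of $J$ separates over the receivers. The expected response to a random field therefore depends only on the field's marginal law at each receiver. We replace a high-dimensional Gaussian field by one of small norm with larger marginals. Global optimality bounds the response to the second field, and this bounds the dimension of the near-optimal set.

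## 5 Model Training

Each receiver subtracts a constant so that $F_k(0)=0$. Since $R\ge0=R(0)$, every minimizer of $J$ lies in $\mathcal B^K$, where $\mathcal B\subset\mathbb R^d$ is the ball of radius $2b\sqrt K$. Let $0<\varepsilon\le1$ and $\delta=\sqrt{\varepsilon/(2\kappa)}$.

**Algorithm 1.** Start at $X^0=0$. For $t=0,1,\dots$:

1. From each receiver $k$, obtain a function $m_k^t$, equal to $\frac12|x|^2$ plus an affine function, such that on $\mathcal B$
$$0\le F_k(x_k^t)+\nabla F_k(x_k^t)\cdot(x-x_k^t)+\tfrac12|x-x_k^t|^2-m_k^t(x)\le\frac{\varepsilon}{4K}.$$
2. Let $X^{t+1}$ minimize $J_t(X)=\sum_k\max_{s\le t}m_k^s(x_k)+R(X)$ over $\mathcal B^K$.
3. If $|X^{t+1}-X^s|\le\delta$ for some $s\le t$, send each receiver its component of $X^{t+1}$ and stop.

For step 1, round the query point and the returned value and gradient to precision $\varepsilon/C_*$, and lower the resulting quadratic by $\varepsilon/(8K)$. Each receiver uses one value and gradient evaluation and $O(d\log(C_*/\varepsilon))$ bits per round.

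Strong convexity gives $J_t\le J$ on $\mathcal B^K$. Smoothness then gives, for every $s\le t$,
$$J(X^{t+1})-\min J\le J(X^{t+1})-J_t(X^{t+1})\le\tfrac\kappa2|X^{t+1}-X^s|^2+\tfrac\varepsilon4.\tag{5}$$
So the last iterate is $\varepsilon/2$-optimal. It remains $\varepsilon$-optimal after rounding to precision $\varepsilon/C_*$.

## 6 Theoretical Results

### 6.1 Lower Bound on the Training Cost

**Theorem 1.** *There is an absolute constant $\kappa_0$ with the following property. Suppose that $K\ge3$, $\beta>\beta_c$, $\kappa\ge\kappa_0\max\{1,\lambda\}$, $d\ge K$ and $b\ge(K\beta)^C$. Put*
$$\varepsilon_0=\min\{1,\beta-\beta_c\}^3(K\beta)^{-C}e^{-C\beta/\kappa}.$$
*Then there is an integer $n\ge\max\{1,cN\}$ such that, for all $\varepsilon\le\varepsilon_0$, every $\varepsilon$-accurate protocol exchanges at least*
$$(\varepsilon_0/\varepsilon)^{n/6}$$
*bits with receiver 1 in the worst case. The same bound holds for the number of queries to $F_1$ made by any $\varepsilon$-accurate algorithm that accesses the losses through exact values and gradients.*

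*Proof:* See Appendix A. ∎

For example, if $K$ is large and $\sqrt K\le\beta\le K\le\kappa$, an error of $K^{-O(1)}$ already requires $2^{\Omega(K)}$ bits.

Now consider any method with $T$ rounds of $E$ local gradient steps. By the query bound, its expected error on some instance is at least $\frac13\varepsilon_0(ET+1)^{-6/n}$. These instances satisfy Assumptions 1–4 of [1] with exact gradients. They depend on $T$, but their minimizers and the local gradients there are bounded uniformly in $T$. The condition $\lambda_0>2L$ of [1] can be arranged by changing the unit of the model parameters, which leaves $\beta$ and $\kappa$ unchanged.

Thus, when $n>6$, the $O(1/T)$ bound of [1], read as a uniform guarantee for a given $\lambda_0>2L$, fails for every such method. Its proof invokes the convexity of $\mathcal J$, which is not guaranteed above $\beta_c$.

### 6.2 Upper Bound on the Training Cost

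**Theorem 2.** *Let $K\ge3$, $\kappa\ge1$ and $0<\varepsilon\le1$.*

*(a) If $\beta<\beta_c$, gradient descent with rounded messages is $\varepsilon$-accurate after $C_*\log(2/\varepsilon)$ rounds.*

*(b) If $\beta\ge2$, Algorithm 1 stops within $C_*\,\varepsilon^{-CN\log^4\beta}$ rounds.*

*Proof:* See Appendix B. ∎

Together, the two theorems give the following.

**Corollary 1.** *Let $K\ge3$ and $\kappa\ge\kappa_0\max\{1,\beta/K\}$. Then $\alpha=0$ for $\beta<\beta_c$, and*
$$\max\{\tfrac16,\,cN\}\le\alpha\le CN\log^4\beta\qquad\text{for }\beta>\beta_c .$$

Up to logarithms, the exponent grows like $\beta^2$ while $\beta\le\kappa$ and like $\beta\kappa$ afterwards, until it reaches $K$. In the original units, the threshold is $\lambda_0K=e^{3/2}\mu\sigma_R/4$.

These results concern worst-case exponents. The absolute constants are large, and the prefactor $C_*$ in part (b) is at least exponential in $K^2$ in our proof. We do not bound the coordinator's running time. The lower bound does not cover $\beta=\beta_c$ or $\kappa<\kappa_0\max\{1,\lambda\}$.

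## 7 Conclusion

For $\kappa\ge\kappa_0\max\{1,\beta/K\}$, we located the collaboration strength at which attention-based training loses linear convergence. Above it, we determined the optimal exponent up to a factor $O(\log^4\beta)$. Neither more local computation nor a different aggregation rule can avoid the lower bound. It remains open to remove the logarithmic gap and to find the best dependence of the prefactor on $K$.

## References

[1] H. Zhu, Y. Xiao, Y. Li, G. Shi, and M. Krunz, "SANSee: A physical-layer semantic-aware networking framework for distributed wireless sensing," arXiv:2410.19795, 2024.

[2] Y. Huang et al., "Personalized cross-silo federated learning on non-IID data," *AAAI*, 2021.

[3] X. Yu et al., "Clustered federated learning based on nonconvex pairwise fusion," arXiv:2211.04218, 2022.

[4] F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik, "Lower bounds and optimal algorithms for personalized federated learning," *NeurIPS*, 2020.

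[5] A. Sadiev et al., "Decentralized personalized federated learning: Lower bounds and optimal algorithm for all personalization modes," arXiv:2107.07190, 2021.

[6] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[7] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[8] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM J. Discrete Math.*, 1992.

[9] J. E. Kelley, "The cutting-plane method for solving convex programs," *J. SIAM*, 1960.

[10] R. Munos, "Optimistic optimization of a deterministic function without the knowledge of its smoothness," *NeurIPS*, 2011.

[11] M. Müller and M. Wyart, "Marginal stability in structural, spin, and electron glasses," *Annu. Rev. Condens. Matter Phys.*, 2015.

[12] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. PAMI*, 1992.

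[13] R. M. Foster, "The average impedance of an electrical network," *Reissner Anniversary Volume*, 1949.

[14] R. A. Vitale, "Some comparisons for Gaussian processes," *Proc. AMS*, 2000. See also S. Chatterjee, arXiv:math/0510424, Theorem 1.2.

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991, Theorem 3.18.

## Appendix A: Proof of Theorem 1

Auxiliary symbols are local to each appendix. We use the following result [8]: two parties holding subsets of $\{1,\dots,\nu\}$ need $\Omega(\nu)$ bits to decide, with success probability $2/3$, whether the subsets intersect.

### A.1 Key Lemmas of Theorem 1

**Lemma 1.** *Suppose that a configuration $X$, symmetric matrices $A_k$, and numbers $S\ge1$, $0<\chi\le1$, $\gamma>0$ satisfy the following, where $H=\operatorname{Diag}(A_k)+\nabla^2R(X)$.*

*(a) $(1+\chi)I\preceq A_k\preceq(\kappa-S-\chi)I$.*

*(b) $\frac12\sum_ku_k^\top(A_k+SI)u_k+R_X(u)\ge\frac12|u|^2$ for all $u$.*

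*(c) $\langle u,Hu\rangle\ge\frac12|u_1-u_2|^2$ for all $u$.*

*(d) There is a subspace $V\subset\mathbb R^d$ of dimension $n\ge1$ such that each $v\in V$ equals $u_1$ for some $u\in\ker H$ with $|u|\le|v|/\gamma$.*

*Let $\varepsilon_1=c\chi^3\gamma^6/(S^6K^3\beta^2)$. For $\varepsilon\le\varepsilon_1$, accuracy $\varepsilon$ on the instances built below requires $(\varepsilon_1/\varepsilon)^{n/6}$ bits, or as many queries, at receiver 1.*

*Proof:* Put $\rho_1=(\varepsilon/\beta)^{1/3}$ and $\rho=\rho_1/(4S\sqrt K)$. Define
$$F_k^0(x_k+v)=-\nabla_kR(X)\cdot v+\tfrac12v^\top A_kv+\tfrac S2(|v|-\rho)_+^2 .$$
Let $J^0$ be the resulting objective, and put $\Delta(u)=J^0(X+u)-J^0(X)$.

Since $(t-\rho)_+^2\ge t^2-2\rho t$ for $t\ge0$, condition (b) gives $\Delta(u)\ge\frac12|u|^2-\frac14\rho_1|u|$. This is at least $\frac14|u|^2$ when $|u|\ge\rho_1$. When $|u|\le\rho_1$, (2) gives $\Delta(u)\ge\frac12\langle u,Hu\rangle-\varepsilon$. Hence, for all $u$,
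$$\Delta(u)\ge\tfrac18|u_1-u_2|^2-\varepsilon.\tag{6}$$
If $u\in\ker H$ and $|u|\le\rho$, then $u_1=u_2$ by (c), and $\Delta(u)\le\varepsilon$ by (2).

Let $a=\sqrt{32\varepsilon/\chi}$. Take a maximal $3a$-separated set $v^1,\dots,v^\nu$ in the ball of radius $\gamma\rho$ in $V$. Comparing volumes gives
$$\nu\ge\Big(\frac{\gamma\rho}{3a}\Big)^n\ge\Big(\frac{\chi^3\gamma^6}{68^6S^6K^3\beta^2\varepsilon}\Big)^{n/6}.$$
Given $I_1,I_2\subset\{1,\dots,\nu\}$, define for $k=1,2$
$$F_k(x_k+v)=F_k^0(x_k+v)-4\varepsilon\sum_{i\in I_k}\big(1-|v-v^i|^2/a^2\big)_+^2 .$$
Let $F_k=F_k^0$ for $k>2$. The wells have disjoint supports, and the gradient of their sum is Lipschitz with constant $32\varepsilon/a^2=\chi$. By (a), every $F_k$ is $1$-strongly convex and $\kappa$-smooth.

If $I_1\cap I_2\ne\emptyset$, then (d) gives $\min J\le J^0(X)-7\varepsilon$. On the other hand, $J(X+u)\ge J^0(X)-5\varepsilon$ unless $u_1$ and $u_2$ lie in the same well $i\in I_1\cap I_2$. If at most one well is active, this is immediate from (6). If two different wells are active, it follows from (6) and $\frac18|u_1-u_2|^2\ge a^2/8\ge4\varepsilon$.

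So whenever the sets intersect, an $\varepsilon$-optimal output at receiver 1 identifies a common index. Let one party simulate receiver 1 and the other simulate everyone else. The first party sends the index, if there is one, and the second checks it. This decides disjointness with $O(\log\nu)$ extra bits, so the protocol uses $\Omega(\nu)$ bits for large $\nu$.

For queries, let $I_2$ contain all indices and let $I_1=\{i\}$ with $i$ uniformly random. Queries outside well $i$ return the same answers as $F_1^0$. After $q$ queries, the success probability is therefore at most $(q+1)/\nu$. Choosing $c$ small absorbs the constants in both bounds. ∎

We will place receivers 1 and 2 at the same point, with $A_1=A_2$. Write $B_k=A_k+W_kI-M_k$, so that (4) gives
$$H=\operatorname{Diag}(B_k)-\Gamma^*\Gamma.\tag{7}$$
Replacing $u_1$ and $u_2$ by their average preserves $\Gamma u$. It lowers $\langle u,Hu\rangle$ by $\frac12(u_1-u_2)^\top B_1(u_1-u_2)$. Thus **condition (c) follows from $H\succeq0$ and $B_1\succeq I$.**

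**Lemma 2.** *If $\beta>\beta_c$ and $\kappa\ge3\beta$, Lemma 1 applies with $n=1$, $S=\beta$, $\gamma=1/K$ and $\chi=\min\{1,\beta/\beta_c-1\}$.*

*Proof:* Put $x_1=\dots=x_{K-1}=0$ and $x_K=\sqrt3\,e$ for a unit vector $e$. Let $A_k=(\beta/\beta_c)I$. Then (a) holds, and (1) gives both (b) and $H\succeq0$. Also $W_1\ge2\lambda\ge\|M_1\|$, so $B_1\succeq I$. Since $\nabla^2g(\sqrt3e)\,e=e/\beta_c$, the vector $(e,\dots,e,-(K-1)e)$ lies in $\ker H$. This gives (d). ∎

**Lemma 3.** *There is an absolute constant $\theta_0$ with the following property. If $\lambda\le1$ and $\theta:=\min\{\beta,\kappa\}/100\ge\theta_0$, Lemma 1 applies with*
$$n\ge\tfrac18\min\{K,\beta\theta\},\qquad S=20\theta,\qquad\chi=1,\qquad\gamma\ge K^{-C}e^{-\beta/\theta}.$$

*Proof:* We take $\theta_0$ large throughout. Note that $K\ge\beta\ge100\theta$.

*Step 1: the configuration.* Set
$$s=\Big\lceil\frac1{\lambda\theta}\Big\rceil,\qquad m=\Big\lfloor\frac\theta{\lambda s}\Big\rfloor,\qquad q=\Big\lfloor\frac{K-2}{3sm}\Big\rfloor,\qquad n=qm .$$
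Then $1/\theta\le\lambda s\le2$, $\ \theta/2\le\lambda sm\le\theta$, $\ m\le\theta^2$ and $sm\le K/100$. Hence $n\ge K/(4s)\ge\frac18\min\{K,\beta\theta\}$.

Let $r$ be the larger positive root of $\lambda sm\,r^2e^{-r^2/2}=100$, and put $w=e^{-r^2/2}$. Then $r\to\infty$ as $\theta\to\infty$, while $r^2\le4\log\theta$ and $w\le200/(\theta r^2)$. Put $\ell^2=\beta/\theta+64\log K$.

Choose orthonormal vectors $c_1,\dots,c_q,e_1,\dots,e_n,f_1,\dots,f_n$, which is possible because $q+2n\le K\le d$. Assign $m$ of the indices $i\le n$ to each cluster $a\le q$. Place the receivers as follows.

- Cluster $a$ has a *hub* of $sm$ receivers at $\ell c_a$.
- For each of its indices $i$, it has $2s$ *satellites* at the site $y_i=\ell c_a+re_i$.
- The remaining receivers, including 1 and 2, form one more cluster at the origin.

Every cluster has at most $4\theta/\lambda$ receivers, and different clusters are at distance at least $\ell$. For $|z|\ge\ell/2$,
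$$g(z),\ \|\nabla^2g(z)\|\le(1+|z|^2)g(z)\le2e^{-|z|^2/4}\le2K^{-4}.\tag{8}$$
Summing block norms along rows therefore gives $\|\Gamma\|^2\le5\theta$ and $\|W_kI-M_k\|\le5\theta$.

*Step 2: the matrices and condition (a).* Let $t_i\in[0,1]$ be chosen in Step 4. At site $i$, give $s$ satellites the vector $v_k=2f_i+e_i$ and the other $s$ the vector $v_k=2f_i-e_i$. For these receivers set
$$B_k^{-1}=\frac I{10\theta}+\frac{t_i}{8\lambda s}v_kv_k^\top .$$
For all other receivers set $B_k=10\theta I$. Define $A_k=B_k-W_kI+M_k$.

We always have $A_k\preceq15\theta I$, and $A_k\succeq5\theta I$ if $k$ is not a satellite. For a satellite at site $i$, the hub gives $M_k\succeq100e_ie_i^\top$, and
$$W_k\le2\lambda s+100/r^2+2\theta w^2+2K^{-3}\le5 .$$
Also $B_k\succeq100(I-v_kv_k^\top/5)$. The nonzero eigenvalues of $e_ie_i^\top-v_kv_k^\top/5$ are $\pm2/\sqrt5$. Hence
$$A_k\succeq\big(100(1-2/\sqrt5)-5\big)I\succeq2I .$$
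Since $\kappa\ge100\theta$, this proves (a).

*Step 3: condition (b).* For a pair $k<j$, write $z=z_{kj}$ and $v=u_k-u_j$. The pair contributes $-\lambda\big(g(z+v)-g(z)-\nabla g(z)\cdot v\big)$ to $R_X(u)$. We bound the bracket in three cases.

- Within a cluster, it is at most $|v|^2/2$.
- Between clusters with $|v|\le\ell/2$, it is at most $K^{-4}|v|^2$ by (8).
- Between clusters with $|v|>\ell/2$, it is at most $1+|v|/\ell\le6|v|^2/\ell^2$, since $|\nabla g(z)|\le1/|z|$.

Summing gives $R_X(u)\ge-(2\theta+1+6\theta)|u|^2$. This implies (b) with $S=20\theta$.

*Step 4: condition (c).* By (7), $H\succeq0$ is equivalent to $T:=\sum_k\Gamma_kB_k^{-1}\Gamma_k^*\preceq I$. Put $\hat e_i=D\phi(y_i)e_i$ and $\hat f_i=D\phi(y_i)f_i$. The cross terms from the two halves of each site cancel, so
$$T=\frac{\Gamma\Gamma^*}{10\theta}+\sum_it_i\Big(\hat f_i\hat f_i^*+\tfrac14\hat e_i\hat e_i^*\Big).$$
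The first term has norm at most $1/2$.

Let $\mathcal H_i=\operatorname{span}_k\{D\phi(x_k)f_i\}$. All positions are orthogonal to $f_i$. By (3), $\mathcal H_i$ is therefore orthogonal to every $D\phi(x_k)v$ with $v\perp f_i$. So the spaces $\mathcal H_i$ are mutually orthogonal and invariant under $T$.

On $\mathcal H_i$, the top eigenvalue of $T$ depends only on $t_i$. It is at most $1/2$ at $t_i=0$ and at least $1$ at $t_i=1$. Choose $t_i$ to make it exactly $1$.

On the orthogonal complement of these spaces, $T\preceq\frac12I+\frac14\sum_i\hat e_i\hat e_i^*$. For distinct sites of one cluster, (3) gives $\langle\hat e_i,\hat e_j\rangle=r^2w^2$. The Gram matrix of the $\hat e_i$ thus has absolute row sums at most
$$1+mr^2w^2+2K^{-3}\le1+200^2/r^2+2K^{-3}\le2 .$$
Hence $T\preceq I$. Since $B_1=10\theta I$, condition (c) follows.

*Step 5: condition (d).* Fix $i$ and put $d_j=f_i^\top B_j^{-1}f_i$. On $\mathcal H_i$ we have $T=\lambda\sum_jd_j(D\phi(x_j)f_i)(D\phi(x_j)f_i)^*$. This operator has the same nonzero eigenvalues as the entrywise positive matrix $(\lambda w_{kj}d_j)_{k,j}$. By Perron's theorem, there is a positive vector $\pi$ with
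$$\pi_k=\lambda\sum_jw_{kj}d_j\pi_j .\tag{9}$$
By (9), $\pi$ is constant on each site.

Put $u_k=\pi_kB_k^{-1}f_i$. The $\pm e_i$ components cancel in $\Gamma u$, so $\Gamma u=\sum_j\pi_jd_j\Gamma_jf_i$. Then (3) and (9) give $\Gamma_k^*\Gamma u=\pi_kf_i=B_ku_k$. Thus $u\in\ker H$, and $u_1=\pi_1f_i/(10\theta)$.

Every $w_{1j}$ is at least $e^{-(\ell^2+r^2)/2}$, so (9) gives $\pi_k\le e^{(\ell^2+r^2)/2}\pi_1$. Also $\|B_k^{-1}\|\le\theta$. Taking linear combinations over $i$ proves (d) with $V=\operatorname{span}\{f_i\}$ and
$$1/\gamma=10K\theta^2e^{(\ell^2+r^2)/2}\le K^Ce^{\beta/\theta}.\qquad∎$$

### A.2 Proof of Theorem 1

Take $\kappa_0=300\theta_0$. There are three cases.

- **$\lambda\le1$ and $\beta\ge100\theta_0$.** Apply Lemmas 1 and 3, noting that $\beta/\theta\le100(1+\beta/\kappa)$.
- **$\lambda>1$ and $K\ge100\theta_0$.** Apply the first case with parameters $\lambda'=1$, $\beta'=K$ and $\kappa'=\kappa/\lambda$, and multiply the objective by $\lambda$. The losses are admissible and errors only grow. Moreover $\beta'/\kappa'=\beta/\kappa$ and $n\ge K/8$.
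- **$\min\{\beta,K\}<100\theta_0$.** Here $N\le C$ and $\beta=\max\{1,\lambda\}\min\{\beta,K\}\le\kappa/3$. Apply Lemmas 1 and 2.

In each case $\varepsilon_1\ge\varepsilon_0$ for large enough $C$. The positions and coefficients of the losses are polynomially bounded, so $|\nabla F_k(0)|\le(K\beta)^C$. ∎

## Appendix B: Proof of Theorem 2

The *width* of a set $\mathcal V$ in a Euclidean space is $\mathbb E\sup_{v\in\mathcal V}\langle G,v\rangle$, where $G$ is standard Gaussian. We use two published results.

- **Gaussian comparison [14].** If two finite Gaussian families satisfy $\mathbb EY_i=\mathbb EY_i'$ and $\operatorname{Var}(Y_i-Y_j)\le\operatorname{Var}(Y_i'-Y_j')$ for all $i,j$, then $\mathbb E\max Y_i\le\mathbb E\max Y_i'$. This extends to our continuous processes through countable dense subsets.
- **Sudakov's inequality [15].** A set of width at most $\sqrt n$ has a $\rho$-net of size at most $e^{C_0n/\rho^2}$ for every $\rho>0$, where $C_0$ is absolute.

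### B.1 Key Lemmas of Theorem 2

Assume $\beta\ge2$. Put
$$r^2=4\log(8\beta),\qquad\Lambda=\min\{1+\beta,\ 2+\kappa r^2\},\qquad D_k=1+W_k .$$
Call a pair *near* if $|z_{kj}|\le r$, and *far* otherwise. Far pairs satisfy
$$w_{kj}|z_{kj}|^2\le2e^{-r^2/4}=1/(4\beta).\tag{10}$$
They contribute at most $1/4$ to $\operatorname{tr}M_k$, so $\operatorname{tr}M_k\le r^2D_k$. Call $X$ *balanced* if $D_j\le\Lambda D_k$ for all near pairs.

**Lemma 4.** *Every configuration that is $\frac12$-optimal for $J$ is balanced.*

*Proof:* Let $m(y)=\lambda\sum_jg(y-x_j)\ge0$. Moving $x_k$ by $v$ increases $R$ by at most $W_k-m(x_k+v)$. Hence
$$-\tfrac12\le\nabla F_k(x_k)\cdot v+\tfrac\kappa2|v|^2+W_k-m(x_k+v).$$
Adding the same inequality for $-v$ gives $m(x_k+v)\le1+2W_k+\kappa|v|^2$. For a near pair, take $v=x_j-x_k$ to get $D_j\le2D_k+\kappa r^2$. Finally, $1\le D_k\le1+\beta$ for all $k$. ∎

Fix a balanced $X$. A *local model* at $X$ is a function
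$$P(u)=\sum_kf_k(u_k)+\tfrac12\langle u,\nabla^2R(X)u\rangle .$$
Here each $f_k$ is continuous and $1$-strongly convex on a nonempty compact convex subset of the unit ball, and equals $+\infty$ elsewhere. We normalize $\min P=0$. Define
$$\tilde M_k=\lambda\sum_j\frac{w_{kj}\,g(z_{kj}/r)}{\sqrt{D_j}}z_{kj}z_{kj}^\top,\qquad S_k=4\sqrt{\Lambda D_k}\,\tilde M_k,\qquad S=\operatorname{Diag}(S_k).$$
Near pairs have $g(z_{kj}/r)\ge\frac12$. Balance and (10) therefore give $S_k\succeq2M_k-\frac12I$.

Let $\mathcal E$ be the range of $\Gamma$, and put $\Sigma=I+2\Gamma\Gamma^*$ on $\mathcal E$. For $y\in\mathbb R^{Kd}$ and $h\in\mathcal E$, define
$$\Psi_y(h)=\min_u\Big\{P(u)+\tfrac12\|h-\Gamma u\|^2+\tfrac12\langle u-y,S(u-y)\rangle\Big\}.$$
Then $\Psi_y\ge0$ and $\Psi_y(\Gamma y)\le P(y)$.

**Lemma 5.** *The function $\Psi_y$ is differentiable and $1$-strongly convex in the norm $\|\Sigma^{-1/2}h\|$. Its gradient is $h-\Gamma\hat u$, where $\hat u$ is the minimizer above. For fixed $h$, the component $\hat u_k$ depends only on $y_k$, and*
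$$|\hat u_k(y_k)-\hat u_k(y_k')|\le2|S_k(y_k-y_k')|/D_k .$$

*Proof:* Put $\Phi_k(v)=f_k(v)+\frac12v^\top(W_kI-M_k+S_k)v$. By (4),
$$\Psi_y(h)=\tfrac12\|h\|^2+\tfrac12\langle y,Sy\rangle-\sum_k\Phi_k^*(S_ky_k+\Gamma_k^*h),\qquad \hat u_k=\nabla\Phi_k^*(S_ky_k+\Gamma_k^*h),$$
where $\Phi_k^*$ is the convex conjugate. The function $\Phi_k$ is strongly convex with matrix $(W_k+\frac12)I+M_k\succeq\frac12D_kI$. This gives the gradient formula and the Lipschitz bound.

Applying $|ab|\le(a^2+b^2)/2$ in (3) gives $\Gamma^*\Gamma\preceq\operatorname{Diag}(W_kI+M_k)$. So $\sum_k\Phi_k$ is strongly convex with matrix $\Gamma^*\Gamma+\frac12I$, and its conjugate is smooth with the inverse matrix. Hence $\Psi_y$ is strongly convex with matrix $I-\Gamma(\Gamma^*\Gamma+\frac12I)^{-1}\Gamma^*=\Sigma^{-1}$. ∎

The next lemma is the main estimate.

**Lemma 6.** *Let $n_0=120\Lambda\beta r^2$. For all $h\in\mathcal E$ and $U>0$, the set*
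$$\mathcal G(h,U)=\{0\}\cup\{\Sigma^{1/2}\nabla\Psi_y(h):\ \Psi_y(h)\le U\}$$
*has width at most $3\sqrt{n_0U}$.*

*Proof:* By (4), the function $Q(u)=P(u)+\frac12\|h-\Gamma u\|^2$ is separable, say $Q(u)=\sum_kQ_k(u_k)$. So $\Psi_y(h)=\sum_kc_k(y_k)$, where
$$c_k(y_k)=\min_v\{Q_k(v)+\tfrac12(v-y_k)^\top S_k(v-y_k)\}.$$
Let $G\sim\mathcal N(0,\Sigma)$ and $t>0$. Define
$$Z=\mathbb E\sup_y\{\langle G,\nabla\Psi_y(h)\rangle-t\Psi_y(h)\}=\sum_k\mathbb E\sup_{y_k}\{-\langle G,\Gamma_k\hat u_k(y_k)\rangle-tc_k(y_k)\}.$$
We show that $Z\le n_0/t$.

*First comparison.* We have $g(z)\|I-zz^\top\|^2\le16e^{-5/2}<\frac32$. With (3), this gives
$$\operatorname{Var}\langle G,\Gamma_kv\rangle=\lambda|v|^2+2\sum_j|\Gamma_j^*\Gamma_kv|^2\le3\lambda D_k|v|^2 .$$
By Lemma 5, the increments of the $k$th process have variance at most $(12\lambda/D_k)|S_k(y_k-y_k')|^2$. Let $\zeta_k\sim\mathcal N(0,(12\lambda/D_k)I)$. Gaussian comparison bounds the $k$th term of $Z$ by
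$$\mathbb E\sup_{y_k}\{\zeta_k^\top S_ky_k-tc_k(y_k)\}=\mathbb E\sup_v\{\zeta_k^\top S_kv-tQ_k(v)\}+\frac{6\lambda\operatorname{tr}S_k}{tD_k}.\tag{11}$$
The equality holds because, for fixed $v$, the choice $y_k=v+\zeta_k/t$ is optimal. Using symmetry and $2/\sqrt{D_kD_j}\le1/D_k+1/D_j$, we get
$$\sum_k\frac{\lambda\operatorname{tr}S_k}{D_k}\le4\sqrt\Lambda\,\lambda^2\sum_{k,j}\frac{w_{kj}|z_{kj}|^2}{\sqrt{D_kD_j}}\le4\sqrt\Lambda\,\lambda\sum_k\frac{\operatorname{tr}M_k}{D_k}\le4\Lambda\beta r^2.\tag{12}$$

*Second comparison.* Let $\xi$ be a centered Gaussian vector with $\mathbb E\xi_k\xi_j=g(z_{kj}/r)$. Define the random field
$$\psi=\sqrt{192\Lambda}\;r\lambda\sum_j\xi_jD_j^{-1/2}\phi(x_j).$$
As in (12),
$$\mathbb E\|\psi\|^2\le192\Lambda r^2\lambda^2\sum_{k,j}\frac{w_{kj}}{\sqrt{D_kD_j}}\le192\Lambda r^2\lambda\sum_k\frac{W_k}{D_k}\le192\Lambda\beta r^2 .$$
Fix $k$ and $v$, and put $a_j=\lambda D_j^{-1/2}w_{kj}\,z_{kj}\cdot v$. Then $\langle\psi,\Gamma_kv\rangle=-\sqrt{192\Lambda\lambda}\;r\sum_ja_j\xi_j$. Since $D\phi(x_k/r)$ is an isometry,
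$$\operatorname{Var}\sum_ja_j\xi_j=\Big\|\sum_ja_j\phi(x_j/r)\Big\|^2\ge\Big|D\phi(x_k/r)^*\sum_ja_j\phi(x_j/r)\Big|^2=\frac{|\tilde M_kv|^2}{r^2}.$$
Therefore
$$\operatorname{Var}\langle\psi,\Gamma_kv\rangle\ge192\Lambda\lambda|\tilde M_kv|^2=\operatorname{Var}(\zeta_k^\top S_kv).$$
Apply Gaussian comparison for each $k$, recombine the separable terms, and use $P\ge0$:
$$\sum_k\mathbb E\sup_v\{\zeta_k^\top S_kv-tQ_k(v)\}\le\mathbb E\sup_u\{\langle\psi,\Gamma u\rangle-tQ(u)\}\le\mathbb E\sup_u\{\langle\psi,\Gamma u\rangle-\tfrac t2\|h-\Gamma u\|^2\}\le\frac{\mathbb E\|\psi\|^2}{2t}.$$
With (11) and (12), this gives $Z\le(96+24)\Lambda\beta r^2/t=n_0/t$.

*Conclusion.* If no $y$ has $\Psi_y(h)\le U$, the claim is trivial. Otherwise the vectors coming from such $y$ form a set of width at most $\inf_t(tU+n_0/t)=2\sqrt{n_0U}$. For each such $y$ we have $\|h-\Gamma\hat u\|^2\le2U$, so each of these vectors has norm at most $\sqrt{2(1+2\beta)U}\le\sqrt{n_0U}$. Adjoining $0$ increases the width by at most this norm. ∎

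**Lemma 7.** *Let $\mathcal T$ lie in a Euclidean ball of radius $\sigma_1\ge\sigma_0>0$, and let $n\ge2$. Suppose that for every $h$ and $\sigma\ge\sigma_0$ there is a set $\mathcal V\ni0$ of width at most $\sqrt n$ with this property: each $a\in\mathcal T$ with $\sigma/2\le|a-h|\le\sigma$ has some $v\in\mathcal V$ with $\langle v,a-h\rangle\ge\sigma$. Then $(2\sigma_1/\sigma_0)^{Cn\log^2n}$ balls of radius $\sigma_0$ cover $\mathcal T$.*

*Proof:* Fix a ball with center $h$ and radius $\sigma\ge\sigma_0$. Since $0\in\mathcal V$, every $v\in\mathcal V$ has $|v|\le\sqrt{2\pi n}$. Put $\rho_l=2^{l-1}$, and let $m=O(\log n)$ be least with $\rho_m\ge\sqrt{2\pi n}$. For $0\le l<m$, take a $\rho_l$-net of $\mathcal V$ from Sudakov's inequality. At level $m$, take $\{0\}$.

Given $a$ and $v$ as in the statement, let $v_l$ be the nearest net point to $v$ at level $l$. Then $\langle v-v_0,a-h\rangle\le\sigma/2$. So some increment $e=v_l-v_{l+1}$ satisfies $\langle e,a-h\rangle\ge\sigma/(2m)$, and $|e|\le3\rho_l$. Expanding the square gives
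$$\Big|a-h-\frac{\sigma e}{18m\rho_l^2}\Big|^2\le\sigma^2\Big(1-\frac1{36m^2\rho_l^2}\Big).$$
The part of $\mathcal T$ in our ball is thus covered by one ball of radius $\sigma/2$ together with, for each $l<m$, at most $e^{2C_0n/\rho_l^2}$ balls of radius $\sigma e^{-1/(72m^2\rho_l^2)}$.

Take $p=72m^2(2C_0+4\pi)n$. The new radii $\sigma'$ satisfy $\sigma'\ge\sigma/2$ and
$$\sum(\sigma'/\sigma)^p\le2^{-p}+\sum_{l<m}e^{-4\pi n/\rho_l^2}\le2^{-p}+\sum_{i\ge0}e^{-2\cdot4^i}\le1 .$$
Repeat the replacement until all radii are below $\sigma_0$. The sum of their $p$th powers never increases, and every final radius is at least $\sigma_0/2$. So at most $(2\sigma_1/\sigma_0)^p$ balls remain. ∎

**Lemma 8.** *There is $p\le CN\log^4\beta$, depending only on $K,\beta,\kappa$, with the following property. For every local model at a balanced configuration and every $0<\eta\le1$, the $\eta$-optimal set is covered by $(C_*/\sqrt\eta)^p$ sets of diameter $C_*\sqrt\eta$.*

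*Proof:* We prove the claim with $p=C\Lambda\beta\log^3\beta$ and with $p=Kr^2$. The smaller of the two is at most $CN\log^4\beta$.

*First bound.* Let $\mathcal T=\{\Sigma^{-1/2}\Gamma y:P(y)\le\eta\}$, which lies in the ball of radius $\sigma_1=4+\sqrt{\beta K}$. Put $\sigma_0=4\sqrt\eta$. Suppose that $\sigma\ge\sigma_0$, $P(y)\le\eta$ and $\|\Sigma^{-1/2}(\Gamma y-h)\|\ge\sigma/2$. Lemma 5 and $\Psi_y(\Gamma y)\le\eta$ give
$$-\langle\nabla\Psi_y(h),\Gamma y-h\rangle\ge\Psi_y(h)+\sigma^2/8-\eta\ge\Psi_y(h)+\sigma^2/16 .$$
Put $U_i=4^i\sigma^2$, and let $i\ge0$ be least with $\Psi_y(h)\le U_i$. The right side is then at least $U_i/16$. So the set
$$\mathcal V=\bigcup_{i\ge0}\Big(-\frac{16\sigma}{U_i}\Big)\mathcal G(h,U_i)$$
has the property required in Lemma 7 at the center $\Sigma^{-1/2}h$. Each set in the union contains $0$, so the width of $\mathcal V$ is at most the sum of their widths. By Lemma 6, this sum is at most $96\sqrt{n_0}$. Since $\log n_0=O(\log\beta)$, Lemma 7 covers $\mathcal T$ by $(C_*/\sqrt\eta)^{C\Lambda\beta\log^3\beta}$ balls of radius $4\sqrt\eta$.

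To pull this cover back, let $y$ and $y'$ be $\eta$-optimal, and form the separable function $Q\ge0$ of Lemma 6 with $h=\Gamma y$. Exchanging the $k$th components of $y$ and $y'$ preserves the sum of the two $Q$-values. That sum is at most $2\eta+\frac12\|\Gamma(y-y')\|^2$. The new point that differs from $y$ only in component $k$ has $Q\ge\frac\lambda2|y_k-y_k'|^2$. Hence
$$\lambda|y_k-y_k'|^2\le4\eta+\|\Gamma(y-y')\|^2 .$$
Since $\|\Sigma\|\le1+2\beta$, the $\eta$-optimal points mapped into any one ball form a set of diameter at most $C_*\sqrt\eta$.

*Second bound.* Let $\mathcal L$ be the graph Laplacian with weights $\lambda w_{kj}$, and put $A=(\mathcal L+\frac14I)\otimes I_d$. Define $Y\succeq0$ by
$$\langle u,Yu\rangle=\lambda\sum_{k<j\text{ near}}w_{kj}\big(z_{kj}\cdot(u_k-u_j)\big)^2 .$$
By (10), $\nabla^2R(X)+\frac12I\succeq A-Y$. The number of negative eigenvalues of the left side is therefore at most
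$$\operatorname{tr}(A^{-1}Y)\le r^2\operatorname{tr}\big((\mathcal L+\tfrac14I)^{-1}\mathcal L\big)\le Kr^2 .$$
Let $\Pi$ project onto the corresponding eigenspace. By (1), $I+\nabla^2R(X)\succeq\frac12I-\beta\Pi$. For $\eta$-optimal $y$ and $y'$,
$$0\le P\big(\tfrac{y+y'}2\big)\le\eta-\tfrac1{16}|y-y'|^2+\tfrac\beta8|\Pi(y-y')|^2 .$$
It now suffices to cover the ball of radius $\sqrt K$ in the range of $\Pi$ at scale $\sqrt\eta$. ∎

### B.2 Proof of Theorem 2

**Part (a).** By (1), $J$ is $(1-\beta/\beta_c)$-strongly convex and $(\kappa+\beta)$-smooth. A gradient step of size $1/(\kappa+\beta)$ contracts the distance to the minimizer by the factor $1-(1-\beta/\beta_c)/(\kappa+\beta)$. Rounding errors of size $\varepsilon/C_*$ add up to a geometric series, and the claim follows.

**Part (b).** Until Algorithm 1 stops, its iterates are more than $\delta$ apart. We count these iterates. Let $\tau\in(0,1)$ be a small number, depending only on $K,\lambda,\kappa$, with $\kappa\tau^2\le\frac12$. Put $\eta=\tau^2\delta^2/16$ and $\zeta=\tau^2/(16\lambda K^2)$.

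*Step 1: classes of iterates.* The values $J_t(X^{t+1})$ are nondecreasing and lie in $[-Kb^2/2-1,\,0]$. Cut this range into intervals of length $\eta$. Classify each iterate $X^{t+1}$ by the interval containing its value, and by its weights $w_{kj}$ rounded down to multiples $\hat w_{kj}$ of $\zeta$. There are at most $C_*\delta^{-2}$ classes.

Fix a class with at least two members, and let $X^{t_0+1}$ be its first member. Put $\hat J=J_{t_0}$. Since $\hat J\le J_t$ for $t\ge t_0$, every member is $\eta$-optimal for $\hat J$ on $\mathcal B^K$.

*Step 2: the class has diameter at most $\tau$.* For $\hat w\in[0,1]$ and $y\ge0$, with $0\log0=0$, concavity gives
$$1-e^{-y}\le1-\hat w+\hat w(y+\log\hat w).$$
The excess is at most $\zeta$ when $\hat w\le e^{-y}\le\hat w+\zeta$. Apply this to each pair, with $y=|x_k-x_j|^2/2$ and $\hat w=\hat w_{kj}$. We obtain a $1$-strongly convex majorant of $\hat J$ for which every member is $(\eta+\lambda K^2\zeta)$-optimal. The squared diameter of the class is therefore at most $8(\eta+\lambda K^2\zeta)\le\tau^2$.

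By (5), the second member $X$ of the class is $\frac12$-optimal for $J$. By Lemma 4, it is balanced.

*Step 3: subdividing the class.* Consider a subset of the class of diameter at most $\sigma$, where $\delta\le\sigma\le\tau$. Let $X'$ be one of its points. Restrict the function $u\mapsto\sigma^{-2}\hat J(X'+\sigma u)$ to the domain given by $|u_k|\le1$ and $x_k'+\sigma u_k\in\mathcal B$.

On this domain, $|X'+\sigma u-X|\le(1+\sqrt K)\tau$. Since $\nabla^2R$ is $C\beta$-Lipschitz, the function differs from a local model at $X$ by at most $C_*\tau$, up to an additive constant. Also $\eta/\sigma^2\le\tau$. So the rescaled subset is $C_*\tau$-optimal for that local model.

By Lemma 8, the subset splits into at most $(C_*/\sqrt\tau)^p$ parts of diameter $C_*\sqrt\tau\,\sigma$. These constants do not depend on $\tau$. We may therefore fix $\tau$ so small that there are at most $\tau^{-p}$ parts, each of diameter at most $\tau^{1/4}\sigma$.

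Start with $\sigma=\tau$ and repeat until $\sigma\le\delta$. Each part is then a single iterate. The number $i$ of repetitions satisfies $\tau^{i/4}\ge\delta$, so the class has at most $\tau^{-pi}\le\delta^{-4p}$ members.

Summing over the classes, Algorithm 1 stops within $C_*\delta^{-2-4p}\le C_*\varepsilon^{-1-2p}$ rounds. Since $p\le CN\log^4\beta$, the proof is complete. ∎
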